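# Substitutions of Length Two Distinguish Equal-Length Patterns Over Every Alphabet and Reversal Patterns Over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how to test the equivalence of non-erasing relational patterns with few short strings. Holte, Mousawi, and Zilles proved that, for the *equal-length* relation and alphabets of size at least 3, it suffices to test linearly many words, each obtained by replacing variables with strings of length at most 2. For binary alphabets, even decidability of equivalence was open.

We prove their theorem for every alphabet of size at least 2, with at most $\lceil N/2\rceil+2$ test words for a pattern of length $N$. This number is asymptotically optimal, including the factor $1/2$, and non-clashing teaching needs linearly many examples even when negative examples are allowed. We also show that the equivalence problem is NP-complete. Finally, we prove that substitutions of length at most 2 suffice for the *reversal* relation over alphabets of size at least 11, where equivalence turns out to be decidable in polynomial time.

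**Keywords:** pattern languages, equivalence problem, non-clashing teaching

## 1. Introduction

A pattern (Angluin, 1980) is a string of terminal symbols and variables. It generates words when its variables are replaced by non-empty strings, with repeated variables receiving equal strings. In the relational patterns of Geilke and Zilles (2011), equality gives way to other constraints. For instance, two variables may have to receive strings of equal length, or strings that are reversals of each other.

Holte et al. (2022) asked when the equivalence of such patterns can be tested on short words. Writing $L^{(z)}(\pi)$ for the words that $\pi$ generates when no variable receives more than $z$ letters, they considered the following property:

> if $\pi'$ generates every word in $L^{(z)}(\pi)$ and $\pi$ generates every word in $L^{(z)}(\pi')$, then $\pi$ and $\pi'$ are equivalent. (∗)

This property gives a decision procedure for equivalence, and also non-clashing teaching sets (Kirkpatrick et al., 2019) made of positive examples. The main theorem of Holte et al. establishes (∗) with $z=2$ for the equal-length relation, provided the alphabet has at least three letters. Their proof uses linearly many test words. For reversal, they showed that $z=3$ fails over two letters, and conjectured that $z=2$ works from five letters on.

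Later work on the binary equal-length case concerns *erasing* patterns, whose variables may receive the empty string. Mousawi and Zilles (2025) obtained positive results for a subclass and listed the non-erasing binary case as open. Mousawi and Zilles (2026) showed that the full erasing class over two letters is not learnable from positive data, while patterns with at most two blocks of variables are. Jansen et al. (2026) record non-erasing equivalence as known to be decidable for equal length only from three letters on. For reversal, they list decidability as open.

We obtain the following results for non-erasing patterns.

Firstly, Section 5 proves (∗) with $z=2$ for the equal-length relation over *every* alphabet of size at least 2. A pattern of length $N$ needs at most $\lceil N/2\rceil+2$ test words, each of length at most $2N$. The equivalence problem is NP-complete for each of these alphabets.

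Secondly, the same section shows that these bounds are essentially optimal. In the worst case, any system of test sets uses $N/2-O(\sqrt N)$ words, however long they may be, and it uses words of length at least $2N-3$. Negative examples save at most a constant factor.

Thirdly, Section 6 proves (∗) with $z=2$ for reversal over alphabets of size at least 11. This confirms the conjecture of Holte et al. except for the sizes $5,\dots,10$, which we leave open. From 11 letters on, it also gives a polynomial-time equivalence test and positive characteristic sets of polynomial size, whose existence Mousawi and Zilles (2025) note as open.

Finally, Section 7 extends (∗) from equalities to inequalities between lengths.

## 2. Preliminaries

We use the model of Holte et al. (2022). Throughout, $\Sigma$ is a finite alphabet with at least two letters, and $\mathbb N$ includes $0$. The reversal of a word $u$ is written $\tilde u$.

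A *pattern* is a non-empty string of letters (terminals) and variables in which no variable is repeated. The variables are named $x_1,x_2,\dots$ in order of appearance. A *relational pattern* $(p,R)$ consists of a pattern $p$ and a binary relation $R$ on its variables. A *substitution* $\theta$ maps each variable to a non-empty word, called its *image*, and is extended to a morphism that fixes terminals.

**Definition 1** *Let $r$ be a binary relation on $\Sigma^+$. A substitution $\theta$ is* legal *for $R$ if $r(\theta(x),\theta(y))$ holds for all $(x,y)\in R$. The language $L_r(p,R)$ consists of the words $\theta(p)$ with $\theta$ legal. An* $\ell_z$-substitution *is one whose images have length at most $z$, and $L^{(z)}_r(p,R)$ is the set of words generated by legal $\ell_z$-substitutions.*

We write $r_{len}(u,u')$ if $|u|=|u'|$, and $r_{rev}(u,u')$ if $u'=\tilde u$. The *groups* of $(p,R)$ are the connected components of $R$, viewed as an undirected graph on all variables of $p$. A *block* is a maximal non-empty substring of $p$ consisting of variables. For a relation $r$ and a number $z$, property (∗) reads as follows.

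**Condition EQ.** For all $(p,R)$ and $(p',R')$, if $L_r^{(z)}(p,R)\subseteq L_r(p',R')$ and $L_r^{(z)}(p',R')\subseteq L_r(p,R)$, then $L_r(p,R)=L_r(p',R')$.

## 3. Test Sets and Non-Clashing Teaching

To count the words that an equivalence test needs, we use the following notion.

**Definition 2** *A* system of test sets *for $r$ assigns to each relational pattern $\pi$ a finite set $S(\pi)\subseteq L_r(\pi)$ such that $S(\pi)\subseteq L_r(\pi')$ and $S(\pi')\subseteq L_r(\pi)$ together imply $L_r(\pi)=L_r(\pi')$.*

A system of *non-clashing teaching sets* assigns to each language a set of words labelled by membership in that language. For any two distinct languages, one of the two sets must contain a word of their symmetric difference (Kirkpatrick et al., 2019). If all labels are positive, the sets are also called *positive characteristic sets* (Mousawi and Zilles, 2025).

Choosing one pattern per language turns test sets into non-clashing teaching sets with positive labels. Hence upper bounds for test sets apply to teaching, and lower bounds for teaching apply to test sets. For the relations studied here, all patterns for a language have the same length, namely that of its shortest words.

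## 4. $\ell_1$-Substitutions

Neither $r_{len}$ nor $r_{rev}$ fulfills Condition EQ with $z=1$ (Holte et al., 2022, Section 4). Still, a few $\ell_1$-substitutions identify the pattern string.

Fix distinct letters $a,b$. Let $S_0(p)$ contain the word obtained by replacing all variables with $a$, and the word obtained by replacing all with $b$. Let $S_1(p,R)$ contain in addition, for each group, the word obtained by replacing that group with $a$ and all other variables with $b$. The next statement is essentially Propositions 6 and 19 of Holte et al. (2022), and the argument is due to Angluin (1980).

**Proposition 3** *If $S_0(p)\subseteq L_r(p',R')$ and $S_0(p')\subseteq L_r(p,R)$, then $p=p'$. If $r=r_{rev}$ and the same inclusions hold for $S_1$, then $R$ and $R'$ also have the same groups.*

**Proof** No word is shorter than a pattern generating it, so $|p|=|p'|$, and all substitutions involved use single letters. A terminal in either pattern forces both words of the other to carry that letter in that position. Thus $p=p'$. Under $r_{rev}$, a legal $\ell_1$-substitution is constant on groups. The additional words therefore show that each group of $R$ is a union of groups of $R'$, and vice versa. ■

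## 5. The Equal-Length Relation

Our main result removes the need for a third letter from Theorem 7 and Corollary 16 of Holte et al. (2022).

**Theorem 4** *Let $|\Sigma|\ge2$. Then $r_{len}$ fulfills Condition EQ with $z=2$. Moreover, there is a system of test sets $S(p,R)\subseteq L^{(2)}_{r_{len}}(p,R)$, computable in polynomial time, with $|S(p,R)|\le\lceil |p|/2\rceil+2$.*

We first set up notation. Write $p=w_0\mathbb B_1w_1\cdots\mathbb B_hw_h$, where the $\mathbb B_k$ are the blocks and $w_1,\dots,w_{h-1}$ are non-empty words. Let $\beta=(|\mathbb B_1|,\dots,|\mathbb B_h|)$. For $v\in\mathbb N^h$, the *weight* of $v$ is the sum of its entries, and
$$C_p(v)=w_0\,\Sigma^{\beta_1+v_1}\,w_1\cdots\Sigma^{\beta_h+v_h}\,w_h .$$

The *vector* of a set of variables lists how many of them lie in each block. The group vectors of $(p,R)$ are non-zero and sum to $\beta$. Conversely, every list of non-zero vectors with sum $\beta$ is the list of group vectors of some $R$. Let $M(p,R)$ be the additive monoid generated by the group vectors.

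The next lemma combines Lemmas 10 and 12 of Holte et al. (2022). The formulation with monoids follows Mousawi and Zilles (2026).

**Lemma 5** $L_{r_{len}}(p,R)=\bigcup_{v\in M(p,R)}C_p(v)$.

**Proof** Giving the variables of a group length $1+\gamma$ instead of $1$ adds $\gamma$ times its vector to the block lengths. The letters themselves are unconstrained. ■

A word can belong to several of the sets $C_p(v)$. Holte et al. prevent this by filling each block with one letter that differs from both neighbouring terminals, which takes three letters. Our observation is that, for an $\ell_2$-substitution, a shifted terminal can reach at most halfway into the image of a block. The two halves can thus be filled independently.

For each $k$, choose a letter $\lambda_k$ different from the last letter of $w_{k-1}$, and a letter $\rho_k$ different from the first letter of $w_k$. An empty word imposes no restriction. Define
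$$W_p(v)=w_0\,\lambda_1^{v_1}\rho_1^{\beta_1}\,w_1\,\lambda_2^{v_2}\rho_2^{\beta_2}\,w_2\cdots\lambda_h^{v_h}\rho_h^{\beta_h}\,w_h\ \in C_p(v).$$

**Lemma 6** *Let $u,v\in\mathbb N^h$, with $v\le\beta$ entrywise. If $W_p(v)\in C_p(u)$, then $u=v$.*

**Proof** Let $d_k=\sum_{j\le k}(u_j-v_j)$. The factorization given by $u$ places $w_k$ exactly $d_k$ positions to the right of where $v$ places it. We have $d_0=d_h=0$ and, since $u_k\ge0$,
$$d_k\ge d_{k-1}-v_k\qquad(1\le k\le h).$$

Suppose some $d_k$ is negative, and take the least such $k$. Then $1\le k<h$ and $-v_k\le d_k<0$. So $u$ places the first letter of $w_k$ on one of the last $v_k$ letters of $\lambda_k^{v_k}\rho_k^{\beta_k}$. Since $v_k\le\beta_k$, these letters all equal $\rho_k$, a contradiction.

Suppose some $d_k$ is positive, and take the greatest such $k$. Then $1\le k<h$ and $0<d_k\le d_{k+1}+v_{k+1}\le v_{k+1}$. So $u$ places the last letter of $w_k$ on one of the first $v_{k+1}$ letters of $\lambda_{k+1}^{v_{k+1}}\rho_{k+1}^{\beta_{k+1}}$. These all equal $\lambda_{k+1}$, again a contradiction.

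Hence all $d_k$ vanish, and $u=v$. ■

**Example 1** *Over $\{a,b\}$, the bound $v\le\beta$ cannot be exceeded even by one. Let $p=x_1ax_2bx_3$ and $v=(0,2,0)$. A word in $C_p(v)$ also lies in $C_p(2,0,0)$ if its fourth letter is $a$, and in $C_p(0,0,2)$ if its fourth letter is $b$.*

We now define
$$S(p,R)=S_0(p)\cup\{W_p(g)\mid g\text{ is a group vector of }(p,R)\}.$$
The word $W_p(g)$ is generated by giving two letters to each variable of one group, and one letter to all other variables. So $S(p,R)\subseteq L^{(2)}_{r_{len}}(p,R)$.

**Lemma 7** *For two relations $R,R'$ on the same pattern $p$, the following are equivalent.*

1. $S(p,R)\subseteq L_{r_{len}}(p,R')$.
2. $M(p,R)\subseteq M(p,R')$.
3. $L_{r_{len}}(p,R)\subseteq L_{r_{len}}(p,R')$.

**Proof** Assume 1, and let $g$ be a group vector of $R$. By Lemma 5, $W_p(g)\in C_p(u)$ for some $u\in M(p,R')$. Since $g\le\beta$, Lemma 6 gives $u=g$. This proves 2. Lemma 5 shows that 2 implies 3, and 3 clearly implies 1. ■

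**Proof of Theorem 4** By Proposition 3 and Lemma 7, the sets $S(p,R)$ form a system of test sets. Condition EQ follows, and the sets can plainly be written down in polynomial time.

Suppose there are $n$ distinct group vectors, of which $n_1$ have weight 1. Then $n_1\le h$, and $p$ has at least $h-1$ terminals. Thus
$$|p|\ge(h-1)+n_1+2(n-n_1)\ge2n-1,$$
which gives $n\le\lceil|p|/2\rceil$. ■

**Corollary 8** *For every $\Sigma$ with $|\Sigma|\ge2$, the equivalence problem under $r_{len}$ is NP-complete.*

**Proof** Two relational patterns are equivalent iff they have the same pattern string $p$ and the same monoid. A certificate writes each group vector of either pattern as a sum of at most $|p|$ group vectors of the other.

For hardness, we reduce from Exact Cover, which is NP-complete (Karp, 1972). An instance consists of non-empty sets with union $\{1,\dots,h\}$, and asks whether some of them partition this union. Let $t_1,\dots,t_n$ be their characteristic vectors, $t$ their sum, and $\mathbf 1$ the all-ones vector. Take $p$ with $\beta=2t$, separating the blocks by single letters. Let $R$ have every $t_j$ twice as a group vector. Let $R'$ have the group vectors $t_1,\dots,t_n,\mathbf 1,t-\mathbf 1$, omitting the last if it is zero.

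If there is an exact cover, then $\mathbf 1$ and $t-\mathbf 1$ are sums of vectors $t_j$, so the monoids coincide. Otherwise $\mathbf 1\notin M(p,R)$, and they differ. ■

**Corollary 9** *Let $|\Sigma|\ge2$. The languages $L_{r_{len}}(p,R)$ have non-clashing teaching sets consisting of at most $\lceil|p|/2\rceil+2$ positive examples, each of length at most $2|p|$.*

Theorem 4 and Corollary 9 are optimal up to lower-order terms, by the following result. Its proof is in Appendix A.

**Theorem 10** *Let $|\Sigma|\ge2$ and $N\ge26$. In any system of non-clashing teaching sets for the languages under $r_{len}$, consider the sets assigned to languages of patterns of length $N$.*

1. *If all examples are positive, one of these sets has size at least $N/2-O(\sqrt N)$.*
2. *In any case, one of them has size at least $N/10-O(\sqrt N)$.*
3. *One of them contains a word of length at least $2N-3$.*

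## 6. The Reversal Relation

For large alphabets, the value $z=2$ also works for reversal.

**Theorem 11** *Let $|\Sigma|\ge11$. Then $r_{rev}$ fulfills Condition EQ with $z=2$, and has test sets $S(p,R)\subseteq L^{(2)}_{r_{rev}}(p,R)$ of size polynomial in $|p|$. Equivalence under $r_{rev}$ is decidable in polynomial time.*

The difficulty is that different constraints can define the same language.

**Example 2** *Let $p=x_1x_2x_3x_4x_5$, $R=\{(x_2,x_4)\}$, and $R'=R\cup\{(x_2,x_2)\}$. Suppose a substitution maps $x_2,x_3,x_4$ to $\sigma u,\ w,\ \tilde u\sigma$, where $\sigma$ is a letter. Mapping them to $\sigma,\ uw\tilde u,\ \sigma$ instead generates the same word and is legal for $R'$. So the two patterns are equivalent.*

We will characterize when surplus letters can be moved away in this manner. By Proposition 3, it suffices to consider $(p,R)$ and $(p,R')$ with the same groups. We identify variables with their positions in $p$, and write $\theta(i)$ for the image of position $i$.

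An *arrow* on a group $y$ is a map $\delta:y\to\{1,-1\}$. Position $i$ then *points at* its *target* $i+\delta(i)$. To read $\theta(i)$ *along* $\delta$ is to read it forwards if $\delta(i)=1$, and backwards otherwise.

If the graph $R$ is bipartite on $y$, its two proper colourings $s,-s:y\to\{1,-1\}$ are the *$R$-orientations* of $y$. Legality on $y$ then means that all images read the same along $s$. If it is not bipartite, $y$ has no $R$-orientation, and legality means that all images are one and the same palindrome. We will often use the following consequence.

> **(F)** Read the images of a group, under a substitution legal for $R'$, along an arrow $\delta$. The resulting words are equal up to reversal. Unless $\delta$ is an $R'$-orientation, they form a set that is closed under reversal.

Indeed, if the set is not closed, it consists of one non-palindrome, and then $\delta$ is a proper colouring.

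**Definition 12** *A* source *is a group with an $R$-orientation that is not an $R'$-orientation. A* chain *is a sequence $(y_0,\delta_0),\dots,(y_k,\delta_k)$, $k\ge0$, of distinct groups with arrows, where $y_0$ is a source, $\delta_0$ is an $R$-orientation, and for $1\le j\le k$:*

- *each $i\in y_j$ is pointed at by exactly one $i'\in y_{j-1}$, and $\delta_j(i)=\delta_{j-1}(i')$;*
- *$\delta_j$ is not an $R'$-orientation.*

*The chain is* blocked *if one of the following holds.*

- (B1) *Some position of $y_k$ points outside $p$, at a terminal, or into $y_0\cup\dots\cup y_k$.*
- (B2) *Two positions of one group are pointed at by different numbers of positions of $y_k$.*

If a chain is not blocked, the groups into which $y_k$ points are its *successors*. A successor is *single* or *double* according as each of its positions is pointed at once or twice. A single successor inherits an arrow $\epsilon$, given by $\epsilon(i)=\delta_k(i')$ when $i'$ points at $i$. It extends the chain unless $\epsilon$ is an $R'$-orientation. A successor that does not extend the chain is a *sink*.

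**Definition 13** *An unblocked chain is* jammed *if $y_k$ has an $R$-orientation $s$ and some successor $v$ satisfies neither of the following.*

- (J1) *The product $s\delta_k$ is constant on the positions of $y_k$ that point into $v$.*
- (J2) *There is an $R'$-orientation $t$ of $v$ with $t(i)=s(i')$ whenever $i'\in y_k$ points at $i\in v$.*

*An $R$-orientation of a source is* free *if no chain starting with it is blocked or jammed. We write $R\to R'$ if every source has a free orientation.*

A jammed chain has $k\ge1$, because (J1) always holds for $k=0$.

Fix a source $x$. Removing its positions cuts $p$ into $|x|+1$ possibly empty *segments*. In a chain starting at $x$, each $i\in y_k$ is the end of a *track*: the consecutive positions $i-k\delta_k(i),\dots,i$. These lie in $y_0,\dots,y_k$ and all point the same way.

A single position of the last group, together with its direction, *determines the chain*. Walking back to $x$ reveals the groups and the choice of $\delta_0$, and the other arrows are then forced. In particular, at most $2|p|$ chains start at $x$.

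Two chains starting at $x$, possibly identical, *meet* if they have tracks that start at consecutive positions of $x$, point towards each other, and together cover the segment in between.

**Lemma 14** *If chains $Y$ and $Z$ meet, then some blocked chain starts with the same orientation as $Y$.*

**Proof** Shorten the chains so that the two tracks are disjoint and adjacent. Let $(z_m,\delta'_m)$ be the last entry of $Z$. We use induction on $m$. If $Y$ is blocked, we are done, and this is the case when $m=0$.

Otherwise $z_m$ is a successor of $Y$. Suppose the last group of $Y$ points at some $i\in z_m$ in direction $\delta'_m(i)$. Since a position and a direction determine a chain, $Y$ is then $Z$ without its last entry. So $z_{m-1}$ points twice at the end of the given track of $Z$, contrary to Definition 12.

Hence $z_m$ is a single successor of $Y$, with inherited arrow $-\delta'_m$. This is not an $R'$-orientation. We can therefore move $z_m$ from $Z$ to $Y$ and apply the induction hypothesis. ■

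The next two lemmas are proved in Appendices B and C.

**Lemma 15** *Let $|\Sigma|\ge11$. If $L^{(2)}_{r_{rev}}(p,R)\subseteq L_{r_{rev}}(p,R')$, then $R\to R'$.*

**Lemma 16** *If $R\to R'$ and $R'\to R$, then $L_{r_{rev}}(p,R)=L_{r_{rev}}(p,R')$.*

**Proof of Theorem 11** Proposition 3 and Lemmas 15 and 16 give Condition EQ. They also show that two relational patterns are equivalent iff they have the same pattern string and the same groups, and satisfy $R\to R'$ and $R'\to R$. This can be checked in polynomial time by listing all chains.

When $R\to R'$ fails, Appendix B constructs a word in $L^{(2)}_{r_{rev}}(p,R)\setminus L_{r_{rev}}(p,R')$. With arbitrary choices made in a fixed way, this word depends only on $(p,R)$ and the following data: one track of each of two chains, whether each chain is jammed, and at most two marked terminals of $p$. So only polynomially many words arise as $R'$ varies. Together with $S_1(p,R)$, they form the required test set. ■

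## 7. A Note on Length Inequalities

Let $r_\le(u,u')$ hold iff $|u|\le|u'|$. Equal-length patterns are the special case in which $R$ is symmetric, so the following generalizes the first claim of Theorem 4.

**Theorem 17** *Let $|\Sigma|\ge2$. Then $r_\le$ fulfills Condition EQ with $z=2$.*

**Proof** Call a set $U$ of variables *closed* if $x\in U$ and $(x,y)\in R$ imply $y\in U$. If $\theta$ is legal, then $x\mapsto|\theta(x)|-1$ is the sum of the indicator functions of the closed sets $\{x:|\theta(x)|\ge j\}$, $j\ge2$. Conversely, every sum of indicator functions of closed sets arises from a legal substitution. So Lemma 5 holds for the monoid generated by the vectors $g$ of closed sets.

Each such $g$ satisfies $g\le\beta$ and $W_p(g)\in L^{(2)}_{r_\le}(p,R)$. Under the premise of Condition EQ, Proposition 3 gives $p=p'$, and Lemma 6 shows that each monoid contains the generators of the other. ■

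## 8. Conclusions

For the equal-length relation, substitutions of length at most 2 decide equivalence over every alphabet with at least two letters. The optimal worst-case number of test words is $(1/2+o(1))N$. Thus binary alphabets, which prevent learning in the erasing case, cost nothing asymptotically in the non-erasing case.

For reversal, Condition EQ with $z=2$ fails over two letters (Holte et al., 2022) and holds from eleven letters on. We have not determined the threshold. Lemma 16 holds over every alphabet, so the remaining cases of the conjecture of Holte et al. would follow from proving Lemma 15 with five letters.

## Appendix A. Proof of Theorem 10

Let $e_i$ denote the unit vector of block $i$. In parts 1 and 2, we take $h$ as large as the length $N$ permits, and prefix terminals to reach length exactly $N$.

**Part 1.** Let $p$ have $h\ge3$ blocks of length $h+5$, separated by single letters. This takes $h^2+6h-1$ symbols.

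Call the vectors $e_k+e_l$, $k\le l$, *pairs*. Their sum is $(h+1)\mathbf 1$. Let the group vectors of $R$ be all pairs and $4\cdot\mathbf 1$. Then $M(p,R)$ is the set $E$ of all vectors of even weight.

For $f=e_i+e_j$ with $i<j$, let $R_f$ have as group vectors all pairs except $f$, together with
$$3e_i+e_j,\qquad e_i+3e_j,\qquad 4\cdot\mathbf 1-3e_i-3e_j .$$
These again sum to $(h+5)\mathbf 1$. Omitting one pair gives what is known as a pinched Veronese semigroup (see Greco and Martino, 2017). The added generators serve to fill all of its gaps but one.

We claim that $M(p,R_f)=E\setminus\{f\}$. All generators have even weight at least 2 and differ from $f$, which gives one inclusion.

For the other, write an element of $E\setminus\{f\}$ as a sum of pairs. Using $2f=2e_i+2e_j$, we may assume that $f$ occurs at most once. If it occurs, there is a further summand $g\ne f$, and it suffices to generate $f+g$. If $g$ is $2e_i$ or $2e_j$, then $f+g$ is a generator. Otherwise $g=e_k+e_l$ with $k\notin\{i,j\}$. Exchanging $i$ and $j$ if necessary, assume $l\ne j$. Then $f+g=(e_i+e_l)+(e_j+e_k)$, and neither summand is $f$. This proves the claim.

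By Lemmas 5 and 6, $L_{r_{len}}(p,R_f)$ is a proper subset of $L_{r_{len}}(p,R)$. As all examples are positive, the teaching set of the larger language must contain a word $w$ of the difference. For such a word, $f$ is the only $v\in E$ with $w\in C_p(v)$. Different $f$ thus need different words, and the set has size at least $\binom h2=N/2-O(\sqrt N)$.

**Part 2.** We use blocks $0,1,\dots,h$, separated by copies of $a^5b$. For a vector $v$, let $\deg v=v_1+\dots+v_h$. Put
$$A=\{0,1,4,5\},\qquad G=\{e_i+\alpha e_0\mid 1\le i\le h,\ \alpha\in A\},$$
and let $M_0$ be the monoid generated by $G$. Then $v\in M_0$ iff $v_0$ is a sum of $\deg v$ elements of $A$.

The sums of $d$ elements of $A$ are the numbers $i+4j$ with $0\le i,j\le d$. For $d\ge3$, these are all of $0,\dots,5d$. For $d=2$, the number 3 is missing. So $M_0$ is disjoint from
$$H=\{3e_0+e_i+e_j\mid1\le i<j\le h\}.$$
On the other hand, a sum of two or more elements of $G\cup H$, at least one of them in $H$, satisfies $\deg v\ge3$ and $v_0\le5\deg v$. It therefore lies in $M_0$.

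For $F\subseteq H$, let the group vectors of $R_F$ be the elements of $G\cup F$ and one more vector, $e_1+\sum_{f\in H\setminus F}f$, which lies in $M_0$. Their sum does not depend on $F$. So all $R_F$ live on one pattern $p$, which takes $5\binom h2+20h+1$ symbols. By the preceding paragraph, $M(p,R_F)=M_0\cup F$.

The sets $C_p(v)$ with $v$ of weight 5 are pairwise disjoint. Indeed, two factorizations of a common word place each separator at positions at most 5 apart, and distinct occurrences of $a^5b$ cannot overlap. Vectors of other weights give words of other lengths. Consequently, for $f\in H\setminus F$, the languages of $R_F$ and $R_{F\cup\{f\}}$ differ exactly in $C_p(f)$.

We finish with the edge-counting argument of Kirkpatrick et al. (2019). Let $n=|H|$. For each of the $n2^{n-1}$ choices of $(F,f)$, one of the two teaching sets contains a word of $C_p(f)$. An example in a given teaching set serves at most one such choice. So one of the $2^n$ sets has size at least $n/2=N/10-O(\sqrt N)$.

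**Part 3.** Let $p$ have two blocks, of lengths $2$ and $K=N-3$, separated by one letter. Compare the group vectors $e_1,e_1,Ke_2$ with the group vectors $e_1,e_1+Ke_2$. Only the first monoid contains $Ke_2$, so the languages differ by Lemma 6. The monoids contain the same vectors of weight less than $K$. Hence every word in the symmetric difference has length at least $N+K=2N-3$. ■

## Appendix B. Proof of Lemma 15

Suppose that neither orientation $\delta,-\delta$ of a source $x$ is free. We construct a word in $L^{(2)}_{r_{rev}}(p,R)\setminus L_{r_{rev}}(p,R')$.

Choose a chain $Y$ starting with $\delta$, with groups $y_0,\dots,y_k$ and arrows $\delta_0,\dots,\delta_k$. Take a shortest blocked chain if there is one, and a jammed chain otherwise. In the latter case, fix a successor $v$ that violates (J1) and (J2). In both cases, no proper prefix of $Y$ is blocked. Choose a chain $Z$ starting with $-\delta$, with groups $z_0,\dots,z_m$, by the same rule.

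Suppose $y_j=z_l$ for some $j,l\ge1$. The two arrows on this group are opposite everywhere, since a position and a direction determine a chain. So $Y$ and $Z$ meet. By Lemma 14 and our rule, both are blocked.

Moreover, $j+l$ is the distance between the two positions of $x$ that enclose any position of the common group. A track of $Y$ visits all such common groups within one segment. So $j+l$ has the same value $n$ for all of them. If there is no such group, put $n=0$.

**The substitution.** Fix three letters $c_0,c_1,c_2$. For $j,l\ge1$, assign $c_{j\bmod3}$ to $y_j$ and $c_{(n-l)\bmod3}$ to $z_l$. This is consistent on common groups. Assign $c_0$ to all groups outside the chains.

Then overwrite the following groups with *private* letters, each of which is used for one group only.

- The source $x$ receives a two-letter word, which we call $ab$, read along $\delta$.
- The last group of a jammed chain among $Y,Z$ receives two distinct letters, read along an $R$-orientation. We call its positions *doubled*.
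- Each remaining group among $y_{k-1},y_k,z_{m-1},z_m$, as far as they exist, receives one letter.

We also mark at most one terminal per chain. If $y_k$ points at a terminal, mark one such terminal. If $Y$ is jammed and $v$ is single, fix $i^*\in v$, and mark the symbol at $i^*+\epsilon(i^*)$ if it is a terminal. Do the same for $Z$. We choose the letters so that the private letters of $y_k$ and $z_m$, at most four in total, differ from the marked terminals. At most $3+2+3+3=11$ letters are used.

The result is an $\ell_2$-substitution $\theta$ that is legal for $R$. Any three consecutive groups of either chain use pairwise disjoint letters. Assume that $w=\theta(p)=\theta'(p)$ for some $\theta'$ legal for $R'$.

Every letter occurs equally often in the $\theta$-images and in the $\theta'$-images of the variables. For a letter $e$ private to a group $y$, this has two consequences.

- (C1) If the $\theta'$-images of $y$ contain $e$, then each contains it once, and no other variable receives it. Each symbol of $p$ then produces equally many $e$'s under $\theta$ and $\theta'$. So, for $i\in y$, the images $\theta(i)$ and $\theta'(i)$ cover the same occurrence of $e$ in $w$.
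- (C2) Suppose each $i\in y$ points at a variable whose $\theta'$-image covers the $e$ of $\theta(i)$. Then the number of $e$'s in the $\theta'$-image of any variable equals the number of positions of $y$ pointing at it.

**Step 1: the $\theta'$-images of $x$ contain $a$ or $b$.** Otherwise, for each $i\in x$, the image $\theta'(i)$ lies entirely to the left or entirely to the right of $\theta(i)$ in $w$. Then the first position of $x$ has moved left, or the last has moved right, or some position has moved right while the next has moved left.

In each case we obtain a segment, bounded by $\kappa\in\{1,2\}$ positions of $x$, whose $\theta$-image contains the $\theta'$-images of the segment and of these $\kappa$ positions. So the segment has at least $\kappa$ doubled positions.

Each doubled position ends a track of $Y$ or $Z$ starting at a bounding position. Tracks of $Y$ and $Z$ leave a position of $x$ in opposite directions. Hence *no segment has more doubled positions than bounding positions*. Our segment therefore has exactly $\kappa$ of them, and the $\theta'$-images just mentioned are single letters that fill its $\theta$-image.

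Consider a track ending at one of these doubled positions, say a track of $Y$. Then $Y$ is jammed, so it shares no group but $x$ with $Z$, and $y_1,\dots,y_{k-1}$ are not doubled. All $\theta'$-images of $y_0,\dots,y_k$ have length 1. On this track, $x$ receives the first letter of the segment, so $y_k$ receives the second letter of its own $\theta$-image, read along $\delta_k$. Call that letter $e$.

Since (J1) fails, there is another position of $y_k$ where $e$ comes first along $\delta_k$. By (C1), this position covers its own $e$. Going back along its track, $y_{k-1},\dots,y_1$ cover their own letters, and $x$ receives $b$. This is a contradiction.

**Step 2: without loss of generality, each position of $x$ receives just its own $a$.** If the images contained both $a$ and $b$, then by (C1) each would contain both once, with $a$ first along $\delta$. This contradicts (F). By the symmetry between $(Y,a)$ and $(Z,b)$, assume they contain $a$ but not $b$. By (C1), each image ends along $\delta$ with its only $a$. By (F), it also begins with $a$, so it equals $a$.

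The $\theta'$-image of a segment now exceeds its $\theta$-image by at most one letter at each end. A segment has at most two doubled positions. Thus *every $\theta'$-image has length at most 5*.

**Step 3: the letters of $Y$ move forward by one position.** Put $u_0=b$. For $j\ge1$, let $u_j$ be the letter of $y_j$ if $y_j$ is not doubled, as is the case for all $j<k$. We show by induction, for $1\le j\le k$, that each position of $y_j$ receives exactly the letter $u_{j-1}$ of the position pointing at it.

By Step 2 or the induction hypothesis, each image of $y_j$ begins along $\delta_j$ with that occurrence of $u_{j-1}$. By (F), it also ends with $u_{j-1}$.

If $j=k$, then $u_{k-1}$ is private. All targets of $y_{k-1}$ are variables, because proper prefixes of $Y$ are not blocked. By (C2), the image contains $u_{k-1}$ once, so it has length 1.

If $j<k$, suppose the images have length $q\ge2$. They begin with $u_{j-1}u_j$, so by (F) they end with $u_ju_{j-1}$. Consider a position of $y_j$ on a track of $Y$.

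- If $q\in\{2,3\}$, the last letter belongs to $y_j$ or $y_{j+1}$, and is not $u_{j-1}$.
- If $q\in\{4,5\}$ and $j\le k-2$, the penultimate letter belongs to $y_{j+1}$ or $y_{j+2}$, and is not $u_j$.
- If $q\in\{4,5\}$ and $j=k-1$, the image contains the private letter $u_j$ twice, contrary to (C1).

This completes the induction.

**Step 4: $Y$ is not blocked.** Suppose it is. Then $y_k$ is not doubled. By Steps 2 and 3, each position of $y_k$ leaves its private letter $u_k$ to its target, so all targets lie inside $p$. No target is a terminal, since the marked terminal would have to equal $u_k$. No target lies in $y_0\cup\dots\cup y_k$, whose images are known and differ from $u_k$. So (B1) fails.

All images of a group contain $u_k$ equally often. By (C2), condition (B2) fails as well, a contradiction.

**Step 5: $Y$ is not jammed.** Suppose it is, and let $y_k$ read $ef$ along its $R$-orientation $s$. By Step 3, for each $i'\in y_k$, the $\theta'$-image of its target begins exactly where $\theta(i')$ begins, both read in direction $\delta_k(i')$.

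First let $v$ be double. Then $\theta'(i)=\theta(i-1)\theta(i)\theta(i+1)$ for $i\in v$. The two ends of this word determine the pair $(s(i-1),s(i+1))$, and reversing the word turns a pair $(\alpha,\alpha')$ into $(-\alpha',-\alpha)$. If one position has a pair $(\alpha,-\alpha)$, then all positions have this pair, and (J1) holds. Otherwise $t(i):=s(i-1)=s(i+1)$ defines an arrow along which every image begins with $e$ and ends with $f$. By (F), $t$ is an $R'$-orientation, and (J2) holds. Both cases contradict the choice of $v$.

Now let $v$ be single. Since (J1) fails, some image begins along $\epsilon$ with $e$, and another with $f$. These two words are reversals of each other, so their length $q$ is at least 2. One begins with $ef$ and the other with $fe$. Hence each image ends with the same two letters, in the same order, with which it begins. This rules out $q=3$.

If $q=2$, all images read $ef$ along the arrow $t(i)=s(i-\epsilon(i))$. By (F), condition (J2) holds, a contradiction.

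If $q\in\{4,5\}$, the penultimate letter of $\theta'(i^*)$ along $\epsilon$ is $e$ or $f$. It lies in the $\theta$-image of $i^*$ or of $i^*+\epsilon(i^*)$. As $v\ne y_k$ and the marked terminal differs from $e$ and $f$, we get $i^*+\epsilon(i^*)\in y_k$. If this position points at $i^*$, then $v$ is not single. If it points away, then $i^*\in y_{k-1}$ and $Y$ is blocked. Both are impossible.

Steps 4 and 5 contradict the choice of $Y$. Hence $w\notin L_{r_{rev}}(p,R')$. ■

## Appendix C. Proof of Lemma 16

We first show that $R$ and $R'$ can differ on a successor only in a restricted way.

**Claim.** *Let $v$ be a successor of an unblocked chain with last group $y$. Suppose $o$ is an orientation of $v$ for exactly one of $R,R'$. Then $v$ is single and $o=\pm\epsilon$.*

To see this, apply $R\to R'$ or $R'\to R$, as appropriate. After possibly negating $o$, the one-entry chain $(v,o)$ is not blocked. So if one position of $v$ points into $y$ under $o$, then every position of $y$ is pointed at, and $|v|\ge|y|$.

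If $v$ were double, both neighbours of each of its positions would lie in $y$. We would get $|v|\ge|y|\ge2|v|$. So $v$ is single, and $|v|\le|y|$.

If $o\ne\epsilon$, some position of $v$ points back into $y$, so $|v|=|y|$. Then $o$ and $-\epsilon$ both define perfect matchings between $v$ and $y$ that pair adjacent positions. A disjoint union of paths has at most one perfect matching. Hence $o=-\epsilon$, which proves the claim.

By symmetry, it suffices to show $L_{r_{rev}}(p,R)\subseteq L_{r_{rev}}(p,R')$. Call a substitution *admissible* if it is $R$-legal on the sources and $R'$-legal on all other groups. Every $R$-legal substitution is admissible: a group that is not a source either has the same orientations for both relations, or receives a common palindrome.

Let $\theta$ be admissible, but not $R'$-legal on some source $x$. We will refactorize $\theta(p)$ so that the substitution stays admissible, becomes $R'$-legal on $x$, and is $R'$-legal on every group that changes. Repeating this proves the inclusion.

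Fix a free orientation $\delta$ of $x$, and consider the chains that start with it. None is blocked or jammed, and by Lemma 14 no two meet. From each position of $x$, walk in direction $\delta$ through successive extensions of the chain until a sink is reached. Since chains do not meet, two such walks can share only a position that is final for both. Thus no group is the last group of two chains, no last group is a sink, and no gap between adjacent positions is crossed by two walks. The operations below therefore do not interfere with one another.

A *load* of a chain with last entry $(y,\delta_k)$ is a family of non-empty words, one for each $i\in y$. The word for $i$ is a currently unassigned part of $\theta(p)$, lying between the images of $i$ and of its target. A chain may carry several loads in sequence. We maintain that every load reads the same along $\delta_k$, in which case we call it *straight*, or reads the same along an $R$-orientation of $y$.

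Initially, each position of $x$ keeps only its first letter along $\delta$. This is legal for both relations, and the remaining letters form a straight load.

Now process the chains in order of increasing length. For each successor $v$ of the current chain, restrict the loads to the positions pointing into $v$. As the chain is not jammed, each restricted load is straight, or reads the same along an $R'$-orientation $t$ of $v$ given by (J2). There are two cases.

*Case 1: $v$ extends the chain.* Then $\pm\epsilon$ are not $R'$-orientations. By the claim, every $R'$-orientation of $v$ is also an $R$-orientation. So the restricted loads have the required form for the extended chain. The current images of $v$ have this form too. By admissibility, they read the same along an orientation for $R$ or $R'$, or they are a common palindrome and hence straight. Release them as a further load.

Consider the first load in direction $\epsilon$. If it is straight, assign its first letter to $v$. Otherwise assign all of it to $v$. Either choice is legal for both $R$ and $R'$. The remaining non-empty families become the loads of the extended chain.

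*Case 2: $v$ is a sink.* If $v$ were a source, the claim would make it single, with $\epsilon$ not an $R'$-orientation, and it would extend the chain. So $v$ is not a source, and its images are $R'$-legal. Attach the loads to these images one at a time, starting with the nearest.

- If $v$ is single, then $\epsilon$ is an $R'$-orientation, so all restricted loads are straight. Each step adds a common prefix along $\epsilon$.
- If $v$ is double and the load is straight, each image $w$ becomes $uw\tilde u$, for a fixed word $u$. This operation commutes with reversal.
- If $v$ is double and the load reads $u$ along $t$, the common image $w$, read along $t$, becomes $uwu$.

Each step preserves $R'$-legality.

At the end no load remains, and the new substitution generates the same word. It is $R'$-legal on $x$ and on all other changed groups, and it is still $R$-legal on all sources, as required. ■
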